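# Asymptotically optimal error analysis of Newton's method under the center γ₀-condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Khattri sharpened the error estimates for Newton's method by adding a center $\gamma_0$-condition to Wang's $\gamma$-condition. We study how much further these estimates can be improved in real Banach spaces. Let $\beta$ bound the first step, and let both conditions hold on the ball of radius $1/\gamma$. For fixed $\gamma\beta<1$ and $\gamma_0/\gamma\to0$, we determine the worst-case error of the $n$-th iterate up to a factor $(1+o(1))^{2^n}$, uniformly in $n\ge2$. In this sense the Argyros–Khattri estimate is optimal exactly when $\gamma\beta\le2(1-\gamma\beta)^3$. It is not optimal for smoother operators. Their quadratic error constant has order $\gamma_0^{1-1/m}\gamma^{1/m}$ under the $\gamma$-condition of order $m$, and order $\gamma_0\log(\gamma/\gamma_0)$ under Smale's analytic condition. We find the sharp leading coefficients, which in the analytic case differ between Banach and Hilbert spaces. We also give explicit non-asymptotic bounds and numerical examples.

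**Mathematics Subject Classification (2020):** 65J15, 47J25, 41A17.

**Keywords:** Newton's method, semi-local convergence, Smale's α-theory, center $\gamma_0$-condition, optimal error bounds, Kolmogorov's inequality.

## 1. Introduction

Throughout, $\mathbf X$ and $\mathbf Y$ are real Banach spaces, and $U(x,r)$, $\overline U(x,r)$ are the open and closed balls of radius $r$ about $x$. Higher derivatives carry the multilinear operator norm. We approximate a solution $x^\star$ of $F(x)=0$, where $F:U(x_0,1/\gamma)\subseteq\mathbf X\to\mathbf Y$ is Fréchet-differentiable, by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n=0,1,\dots$$

Given $\beta>0$ and $0<\gamma_0\le\gamma$, put

$$\alpha=\gamma\beta,\qquad\theta=\frac{\gamma_0}{\gamma},\qquad g(t)=\frac{\gamma t^2}{1-\gamma t},\qquad g_0(t)=\frac{\gamma_0t^2}{1-\gamma_0t}.$$

We always assume that $F'(x_0)$ is invertible, that $\|F'(x_0)^{-1}F(x_0)\|\le\beta$, and that the *center $\gamma_0$-condition* holds:

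$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le g_0'(\|x-x_0\|),\qquad x\in U(x_0,1/\gamma).\tag{1.1}$$

Smale [7] studied analytic operators satisfying

$$\|F'(x_0)^{-1}F^{(j)}(x_0)\|\le j!\,\gamma^{j-1}\tag{1.2}$$

for all $j\ge2$. Wang [8, 9] used conditions of finite order instead. Combined with our standing assumptions, these hypotheses define the following classes.

- $\mathcal W_1$: the map $F'(x_0)^{-1}F'$ is Lipschitz with constant $g''(r)=2\gamma/(1-\gamma r)^3$ on $\overline U(x_0,r)$, for each $r<1/\gamma$.
- $\mathcal W_m$, $2\le m<\infty$: $F$ is of class $C^{m+1}$, (1.2) holds for $2\le j\le m$, and $\|F'(x_0)^{-1}F^{(m+1)}(x)\|\le g^{(m+1)}(\|x-x_0\|)$.
- $\mathcal W_\infty$: $F$ is the sum of its Taylor series at $x_0$, and (1.2) holds for all $j\ge2$.

These classes decrease as $m$ increases. Argyros and Khattri work with the conditions defining $\mathcal W_1$, and discuss analytic operators in [2, Remark 2.12]. Their majorizing sequence is given by $s_0=0$, $s_1=\beta$ and

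$$s_2-s_1=d:=\frac{g_0(\beta)}{1-g_0'(\beta)},\qquad s_{n+2}-s_{n+1}=\frac{\gamma(s_{n+1}-s_n)^2}{(1-g_0'(s_{n+1}))(1-\gamma s_{n+1})(1-\gamma s_n)^2}\quad(n\ge1).\tag{1.3}$$

**Theorem 1.1.** [2] *Let $F\in\mathcal W_1$, and let the parameters satisfy the hypotheses of* [2, Theorem 2.9]. *Then Newton's method converges to a zero of $F$, and $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$ for all $n$.*

We use this theorem only for comparison. A closely related analysis appears in [5]. Later refinements by restricted domains, such as [1], take a Lipschitz bound on a smaller set as additional information. We ask for the best estimate that depends on $\beta,\gamma_0,\gamma$ alone.

For $\gamma_0=\gamma$, the function $t-\beta-g(t)$ attains (1.3) and belongs to every class, so extra smoothness gains nothing. For $\gamma_0<\gamma$, the coefficient of the square in (1.3) remains at least $\gamma$, however small $\gamma_0$ is. We show that a coefficient of this order is unavoidable in $\mathcal W_1$ and avoidable in each smoother class. Theorem 2.6 gives the optimal coefficient in every class, for fixed $\alpha<1$ as $\theta\to0$. We know of no earlier matching bounds for these classes with $\gamma_0<\gamma$.

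The tools come from approximation theory. For finite $m$ we use Kolmogorov's inequality [4]. For $m=\infty$ we need a weighted inequality of the type that Osipenko [6] studied for functions analytic in a strip. We derive it by the classical interpolation method behind Bernstein's inequality, which goes back to M. Riesz (see [3, Chapter 11]).

Section 2 contains the error estimates and the extremal operators. Section 3 gives numerical examples.

## 2. Optimal error bounds for Newton's method

After a translation and multiplication by $F'(x_0)^{-1}$, we may assume that

$$x_0=0,\qquad F(x)=x-b-G(x),\qquad\|b\|\le\beta,\qquad G(0)=0,\qquad\|G'(x)\|\le g_0'(\|x\|).$$

We write $d_n=\|x_{n+1}-x_n\|$ and

$$B_n(d,\Gamma)=\Gamma^{-1}(\Gamma d)^{2^{n-1}},$$

so that $B_1=d$ and $B_{n+1}=\Gamma B_n^2$. The first auxiliary result is the usual Kantorovich argument.

**Lemma 2.1.** *Let $F\in\mathcal W_1$, $\beta<r<1/\gamma$ and $\omega:=g_0'(r)<1$. Let $L>0$ be a Lipschitz constant of $G'$ on $\overline U(0,r)$. Put $\Gamma=L/(2(1-\omega))$ and $q=\Gamma d$, and suppose that*

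$$q<1,\qquad\beta+\frac d{1-q}\le r.\tag{2.1}$$

*Then the Newton iterates exist, stay in $\overline U(0,r)$, and converge to the only zero $x^\star$ of $F$ in that ball. For $n\ge1$,*

$$d_n\le B_n(d,\Gamma),\qquad d_{n+1}\le\Gamma d_n^2\le qd_n,\qquad\big|\,\|x_n-x^\star\|-d_n\big|\le\frac{qd_n}{1-q}.$$

*Proof.* On the ball, the Banach lemma gives $\|F'(x)^{-1}\|\le1/(1-g_0'(\|x\|))$. Since $x_1=b$ and $\|F(x_1)\|=\|G(b)\|\le g_0(\beta)$, we have $d_1\le d$. The identity

$$F(x_{n+1})=-\int_0^1\big[G'(x_n+t(x_{n+1}-x_n))-G'(x_n)\big](x_{n+1}-x_n)\,dt\tag{2.2}$$

gives $d_{n+1}\le\Gamma d_n^2$ while the iterates remain in the ball. By induction $d_n\le q^{n-1}d$, and (2.1) keeps them there. Convergence and the estimates follow. The zero is unique because $G$ is a contraction on the ball. □

Let $\operatorname{sinc}z=(\sin z)/z$. We shall use that $|\sin z|$ and $|\operatorname{sinc}z|$ are at most $e^{|\operatorname{Im}z|}$. For positive $a,\Delta,M$, define

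$$\Phi(a,\Delta,M)=\big(\sqrt{a\nu}+\sqrt\Delta\big)^2+\frac{4\Delta}\pi,\qquad\text{where }\ \nu=\frac4\pi\operatorname{arsinh}\frac M\Delta .$$

**Lemma 2.2.** *Let $h$ be holomorphic near the closed unit disc, with $|h|\le M$ on that disc. If $|h(t)|\le a+\Delta|t|$ for $-1\le t\le1$, then $|h'(0)|\le\Phi(a,\Delta,M)$.*

*Proof.* Put $\eta=\pi/4$, $\mu=\sqrt{\nu\Delta/a}$ and $\sigma=\nu+\mu$. The function $\tanh$ maps the strip $|\operatorname{Im}z|\le\eta$ into the closed unit disc. Hence $H(z)=h(\tanh z)\operatorname{sinc}(\mu z)$ satisfies

$$H'(0)=h'(0),\qquad|H|\le Me^{\mu\eta}\ \text{ on the strip},\qquad|H|\le a+\Delta/\mu\ \text{ on }\mathbb R.$$

Integrate $H(z)/(z^2\cos\sigma z)$ around the rectangle with sides $\operatorname{Im}z=\pm\eta$ and $\operatorname{Re}z=\pm j\pi/\sigma$, and let the integer $j$ tend to infinity. On the vertical sides $|\cos\sigma z|\ge1$, so their contribution tends to zero. On the horizontal sides,

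$$|\cos\sigma z|\ge\sinh\sigma\eta\ge e^{\mu\eta}\sinh\nu\eta=e^{\mu\eta}M/\Delta.$$

The residue at $0$ is $h'(0)$. The residue at $z_k=(k+\frac12)\pi/\sigma$ has modulus $|H(z_k)|/(\sigma z_k^2)$, and $\sum_{k\in\mathbb Z}1/(\sigma z_k^2)=\sigma$. Therefore

$$|h'(0)|\le(\nu+\mu)\Big(a+\frac\Delta\mu\Big)+\frac\Delta\pi\int_{\mathbb R}\frac{dt}{t^2+\eta^2}=\Phi(a,\Delta,M).\qquad\square$$

**Lemma 2.3.** *Let $F\in\mathcal W_\infty$, $0<r<R<1/\gamma$ and $\|x\|\le r$. Then*

$$\|G''(x)\|\le\Lambda(r,R):=\frac{\Phi\big(g_0'(r),\,g_0'(R)-g_0'(r),\,g'(R)\big)}{R-r}.\tag{2.3}$$

*If $\mathbf X$ is a Hilbert space, then also*

$$\|G''(x)\|\le\frac R{R^2-r^2}\,\Phi\big(g_0'(r),\,2Rg_0''(R),\,g'(R)\big).\tag{2.4}$$

*Proof.* Fix unit vectors $v,w$ and a functional $\psi$ of norm one, and put $f(z)=\psi(G'(z)w)$. Extend the Taylor terms of $f$ to complex combinations of real vectors by multilinearity. By (1.2), their series converges absolutely and

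$$|f(\lambda_1e_1+\lambda_2e_2)|\le g'\big(|\lambda_1|\|e_1\|+|\lambda_2|\|e_2\|\big)\tag{2.5}$$

for $e_i\in\mathbf X$ and $\lambda_i\in\mathbb C$, provided the argument of $g'$ is less than $1/\gamma$.

Take $h(t)=f(x+(R-r)tv)$. It is bounded by $g'(R)$ on the closed unit disc. For $t\in[-1,1]$, condition (1.1) and the convexity of $g_0'$ give $|h(t)|\le g_0'(r)+(g_0'(R)-g_0'(r))|t|$. Since $h'(0)=(R-r)\psi(G''(x)(v,w))$, Lemma 2.2 proves (2.3).

In a Hilbert space, identify a plane containing $x$ and $v$ with $\mathbb C$, and take $h(t)=f(c(t))$ for real $t$, where

$$c(t)=\frac{x+Rvt}{1+\bar xvt/R}=x+\frac{(R^2-|x|^2)vt}{R+\bar xvt}.$$

For complex $|t|\le1$ we have $|c(t)|\le R$ and $|c(t)-x|\le2R|t|$. Thus $|h(t)|\le g_0'(r)+2Rg_0''(R)|t|$ on $[-1,1]$.

The two real coordinates of $c$ extend holomorphically as $(c+c^*)/2$ and $(c-c^*)/(2i)$, where $c^*(t)=\overline{c(\bar t)}$. Write $c(t)=A_1e^{i(\phi+\tau)}$ and $c^*(t)=A_2e^{i(\phi-\tau)}$, with $0\le A_1,A_2\le R$. The extended coordinate vector is

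$$e^{i\phi}\Big[\frac{A_1+A_2}2(\cos\tau,\sin\tau)+i\,\frac{A_1-A_2}2(\sin\tau,-\cos\tau)\Big].$$

The moduli of the two coefficients add up to $\max(A_1,A_2)$. By (2.5), $h$ extends holomorphically to a neighbourhood of the closed disc and is bounded by $g'(R)$ on the disc. In dimension one, the same bound follows directly from $|c(t)|\le R$. As $c'(0)=v(R^2-|x|^2)/R$, Lemma 2.2 proves (2.4). □

Lemmas 2.1 and 2.3 give an explicit semi-local theorem that needs no data beyond $\beta,\gamma_0,\gamma$.

**Theorem 2.4.** *Let $F\in\mathcal W_\infty$ and $\beta<r<R<1/\gamma$, with $g_0'(r)<1$. Put*

$$\Gamma=\frac{\Lambda(r,R)}{2(1-g_0'(r))},\qquad q=\Gamma d,$$

*and assume (2.1). Then Newton's method converges to the only zero $x^\star$ in $\overline U(x_0,r)$, and for $n\ge1$,*

$$\|x_{n+1}-x_n\|\le B_n(d,\Gamma),\qquad\|x_n-x^\star\|\le\frac{B_n(d,\Gamma)}{1-q}.$$

For finite $m$ we need the constants

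$$C_m=\frac{K_{m-1}}{K_m^{1-1/m}},\qquad K_j=\frac4\pi\sum_{i=0}^\infty\Big(\frac{(-1)^i}{2i+1}\Big)^{j+1}.$$

In particular, $C_1=1$ and $C_2=\sqrt2$. Kolmogorov's theorem [4] states that, for $m\ge2$, $C_m$ is the best constant in

$$\|h'\|_\infty\le C_m\|h\|_\infty^{1-1/m}\|h^{(m)}\|_\infty^{1/m}$$

for bounded functions $h$ on $\mathbb R$ with Lipschitz $h^{(m-1)}$.

**Lemma 2.5.** *Let $m\ge2$ and $0<\varepsilon<1$.*

(a) *There is $T$ such that $|h'(0)|\le(1+\varepsilon)C_m$ for every $h\in C^m[-T,T]$ with $|h|\le1$ and $|h^{(m)}|\le1$.*

(b) *There is $p\in C^\infty(\mathbb R)$, equal to $1$ outside a bounded interval, with $|p|\le1$, $|p^{(m)}|\le1$ and $p'(0)\ge(1-\varepsilon)C_m$.*

*Proof.* By Taylor's formula on unit intervals, the bounds on $h$ and $h^{(m)}$ bound all intermediate derivatives by a constant depending only on $m$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$.

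For (a), apply Kolmogorov's inequality to $\chi(t/T)h(t)$, whose $m$-th derivative is bounded by $1+O(1/T)$.

For (b), use the sharpness of $C_m$. After scaling, translation and mollification, it gives a smooth $h$ with $|h|\le1$, $|h^{(m)}|\le1$ and $h'(0)>(1-\varepsilon/2)C_m$. The function $1+\chi(t/T)(h(t)-1)$ takes values in $[-1,1]$, and its $m$-th derivative is bounded by $1+O(1/T)$. For large $T$, a slight dilation gives $p$. □

We now state the main result. Define

$$\Gamma_m=\frac{\gamma C_m}2\,(2\alpha\theta)^{1-1/m}\left(\frac{(m+1)!}{(1-\alpha)^{m+2}}\right)^{1/m}\qquad(1\le m<\infty),$$

$$\Gamma_\infty=\frac{4\alpha}{\pi(1-\alpha)}\,\gamma_0\log\frac\gamma{\gamma_0},\qquad\Gamma_\infty^{H}=\frac{4\alpha}{\pi(1-\alpha^2)}\,\gamma_0\log\frac\gamma{\gamma_0}.$$

Note that $\Gamma_1=\gamma/(1-\alpha)^3$. Put $\kappa_m=1$ for $2\le m\le\infty$, and

$$\kappa_1=\xi(2-\xi),\qquad\xi=\min\{1,\,2(1-\alpha)^3/\alpha\}.$$

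**Theorem 2.6.** *Fix $\alpha\in(0,1)$, $m\in\{1,2,\dots,\infty\}$ and $\varepsilon\in(0,1)$. For all sufficiently small $\theta$, Newton's method converges for every $F\in\mathcal W_m$, and*

$$(1-\varepsilon)^{2^n}\le\frac{\sup_{F\in\mathcal W_m}\|x_n-x^\star\|}{B_n\big(\sqrt{\kappa_m}\,\gamma_0\beta^2,\ \Gamma_m\big)}\le(1+\varepsilon)^{2^n}\qquad\text{for all }n\ge2.\tag{2.6}$$

*The supremum ranges over all real Banach spaces. For each such $\theta$, a single operator gives the lower bound for all $n$. It acts on $\mathbb R$ if $m<\infty$, and on $\mathbb R^2$ with the $\ell_1$-norm if $m=\infty$.*

*If $m=\infty$ and $\mathbf X$ is restricted to Hilbert spaces, then (2.6) holds with $\Gamma_\infty^H$ in place of $\Gamma_\infty$, and an operator on $\mathbb R$ gives the lower bound.*

*Proof.* By rescaling, assume $\gamma=1$, $\beta=\alpha$ and $\gamma_0=\theta$. Asymptotic notation refers to $\theta\to0$ and is uniform in $F$ and $n$.

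*Step 1: reduction.* We have $d=\theta\alpha^2(1+O(\theta))$. Lemma 2.1 applies to all of $\mathcal W_1$ with $r=\alpha+2d$ and $L=g''(r)$, and both $\omega$ and $q$ are $O(\theta)$. This proves convergence and gives, for $k\ge n\ge1$,

$$\|x_n-x^\star\|=(1+O(\theta))d_n=(1+O(\theta))\|F(x_n)\|,\qquad\|x_k-x_n\|\le2d_n.\tag{2.7}$$

If $\|G''\|\le L$ on $\overline U(0,r)$, then (2.2) gives $d_{n+1}\le Ld_n^2/(2(1-\omega))$. In the other direction, suppose that the segment $[x_n,x_{n+1}]$ is parallel to a unit vector $e$. If the second derivative of $G$ along this segment is $e$ times a scalar function that is at least $L>0$, then (2.2) gives

$$d_{n+1}\ge\frac{L}{2(1+\omega)}\,d_n^2.\tag{2.8}$$

A small relative change $\varepsilon$ in the initial value or the coefficient of such a recursion changes its $n$-th term by a factor $(1+O(\varepsilon))^{2^n}$. It therefore suffices to match these two quantities with arbitrarily small relative error.

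All our examples satisfy $\|G'(x)\|\le2\theta\|x\|$, which implies (1.1). The scalar ones have $b=\alpha$ and $G(0)=0$.

*Step 2: $m=1$.* On $\overline U(0,r)$ we have $\|G'(x)-G'(y)\|\le\min\{g''(r)\|x-y\|,2\omega\}$. By (2.2),

$$d_2\le(1+o(1))\int_0^d\min\{g''(\alpha)u,\,4\theta\alpha\}\,du=(1+o(1))\,\kappa_1\Gamma_1d^2.\tag{2.9}$$

Also $d_{n+1}\le(1+o(1))\Gamma_1d_n^2$. This proves the upper bound.

For the lower bound, fix $0<L_1<L_2<g''(\alpha)$ and put

$$Q(t)=\min\{2\theta t,\ -2\theta\alpha+L_1|t-\alpha|\}.$$

For small $\theta$, the function $Q$ is $L_1$-Lipschitz, satisfies $|Q(t)|\le2\theta|t|$, and equals $2\theta t$ outside an $O(\theta)$-neighbourhood of $\alpha$. Let $y$ be the second Newton iterate obtained with $G'=Q$. Then $y-\alpha\sim\theta\alpha^2$. Now define

$$G'(t)=\min\{Q(t),\ Q(y)-\theta^{3/2}+L_2|t-y|\}.$$

This changes $Q$ by at most $\theta^{3/2}$, and only where $|t-y|<\theta^{3/2}/(L_2-L_1)$. There $t>\alpha$ and $Q(t)+2\theta\alpha$ is at least a fixed positive multiple of $\theta$. Hence we still have $x_2=y$ and $|G'(t)|\le2\theta|t|$. Almost everywhere, $|G''|\le L_2$ in an $O(\theta)$-neighbourhood of $\alpha$ and $G''=2\theta$ elsewhere. So $F\in\mathcal W_1$.

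By (2.2),

$$-F(x_2)=\int_0^{d_1}\min\{L_1u,\,4\theta\alpha\}\,du+O(\theta^{5/2})>0.$$

The later iterates lie within $2d_2=O(\theta^2)$ of $y$, and $G''=L_2$ on $(y,\,y+\theta^{3/2}/(L_1+L_2))$. By (2.2) and induction, these iterates increase, so (2.8) holds with $L=L_2$ for $n\ge2$. Taking $L_1$ close to $g''(\alpha)=2\Gamma_1$ matches the upper bound.

*Step 3: $2\le m<\infty$.* Fix a small $\eta>0$, and put $A=g_0'(\alpha+2\eta)$ and $M=g^{(m+1)}(\alpha+2\eta)$. For $\|x\|\le r$ and $v,w,\psi$ of norm one, the function $h(t)=\psi(G'(x+tv)w)$ satisfies $|h|\le A$ and $|h^{(m)}|\le M$ on $[-\eta,\eta]$. Since $A/M\to0$, Lemma 2.5(a) applies to $A^{-1}h((A/M)^{1/m}t)$. Thus

$$\|G''(x)\|\le(1+\varepsilon)C_mA^{1-1/m}M^{1/m}.$$

As $A\sim2\theta(\alpha+2\eta)$ and $\eta,\varepsilon$ are arbitrary, the upper bound follows.

For the lower bound, take $p$ from Lemma 2.5(b) and set

$$G'(t)=2\theta t\,p\Big(\frac{t-\alpha}\lambda\Big),\qquad\lambda^m=\frac{2\theta\alpha}{(1-\varepsilon)g^{(m+1)}(\alpha)}.$$

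Outside an $O(\lambda)$-neighbourhood of $\alpha$ we have $G'(t)=2\theta t$. Inside it,

$$|G^{(m+1)}(t)|\le2\theta t\lambda^{-m}+O(\theta\lambda^{1-m})=(1-\varepsilon+o(1))\,g^{(m+1)}(t).$$

Hence $F\in\mathcal W_m$ and $d_1\sim G(\alpha)\sim\theta\alpha^2$. The iterates $x_n$, $n\ge1$, lie within $O(\theta)=o(\lambda)$ of $\alpha$. In this range,

$$G''(t)\sim2\theta\alpha\,p'(0)/\lambda\ge2(1-\varepsilon)^2\,\Gamma_m,$$

and (2.8) applies.

*Step 4: upper bounds for $m=\infty$.* Put $N=\log(1/\theta)$ and fix $R\in(\alpha,1)$. In both (2.3) and (2.4), we have $a\sim2\theta\alpha$, the quantity $\Delta$ is asymptotic to a positive multiple of $\theta$, and $M$ is fixed. Thus $\nu\sim4N/\pi$ and $\Phi\sim8\alpha\theta N/\pi$. Taking $R$ close to $1$ gives the coefficients $\Gamma_\infty$ and $\Gamma_\infty^H$.

In the two remaining steps, let

$$\mu=\sqrt N,\qquad\sigma=\frac4\pi\log\frac1{6\theta}-2\mu,\qquad K=e^{\pi(\sigma+2\mu)/4}=\frac1{6\theta}.$$

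Then $\sigma\sim4N/\pi$. Recall that $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$ for $|z|<1$.

*Step 5: the analytic example on $\mathbb R$.* Define

$$G'(t)=2\theta t\,p(\operatorname{artanh}t-\operatorname{artanh}\alpha),\qquad p(y)=1-\operatorname{sinc}^2(\mu y)\,(1-\sin\sigma y).$$

For real $y$ we have $|p(y)|\le1$, which gives (1.1). On the complex unit disc, $|G'|\le2\theta\cdot3K=1$, so Cauchy's estimates give (1.2). Hence $F\in\mathcal W_\infty$.

For each real $y\ne0$ we have $p(y)\to1$. By dominated convergence, $d_1\sim G(\alpha)\sim\theta\alpha^2$. Moreover, $p'(0)=\sigma$ and $p''=O(\sigma^2)$ on $\mathbb R$. Within $O(\theta)$ of $\alpha$, it follows that

$$G''(t)\sim\frac{2\theta\alpha\sigma}{1-\alpha^2}\sim2\Gamma_\infty^H.$$

Inequality (2.8) completes the Hilbert case.

*Step 6: the analytic example in the $\ell_1$-plane.* For $|v|<1$, let

$$S(v)=\int_0^v\sin(\sigma\operatorname{artanh}z)\operatorname{sinc}(\mu\operatorname{artanh}z)\,dz.$$

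For complex $v$ we have $|S'(v)|\le K$ and $|S(v)|\le K|v|$. For real $v$ we have $|S'(v)|\le\min\{1,1/(\mu|v|)\}$, and therefore

$$|S(v)|\le|v|,\qquad|S(v)-vS'(v)|\le\delta:=\frac{2+\log\mu}\mu=o(1).$$

Take $b=(\alpha,0)$ and $G=(0,P)$, where

$$P(\zeta_1,\zeta_2)=\theta(1-\delta)\zeta_1^2+2\theta\zeta_1(1-\zeta_1)S(v),\qquad v=\frac{\zeta_2}{1-\zeta_1}.$$

On the complex ball $|\zeta_1|+|\zeta_2|<1$ we have $|v|<1$. So $P$ is holomorphic there and equals its Taylor series $\sum c_{ij}\zeta_1^i\zeta_2^j$. Its partial derivatives are

$$\partial_1P=2\theta\big[(1-\delta)\zeta_1+(1-\zeta_1)S(v)-\zeta_1(S(v)-vS'(v))\big],\qquad\partial_2P=2\theta\zeta_1S'(v).$$

At real points, $\|G'\|=\max\{|\partial_1P|,|\partial_2P|\}\le2\theta(|\zeta_1|+|\zeta_2|)$, which proves (1.1). At complex points, $|\partial_1P|\le6\theta K=1$.

To verify (1.2), note first that $c_{0j}=0$. Let $i\ge1$ and $k=i+j\ge2$, and put $u=j/(k-1)$. Cauchy's estimate for $\partial_1P$ on polydiscs with radii tending to $(1-u,u)$ gives, with $0^0=1$,

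$$i\,|c_{ij}|\,(1-u)^{i-1}u^j\le1.$$

The number $\binom{k-1}j(1-u)^{i-1}u^j$ is the largest of $k$ binomial probabilities, so it is at least $1/k$. Consequently,

$$|c_{ij}|\le\frac ki\binom{k-1}j=\binom kj,\qquad\text{that is,}\qquad|\partial_1^i\partial_2^jP(0)|\le k!.$$

The norm of a multilinear map on the $\ell_1$-plane is attained at coordinate vectors. Thus (1.2) holds and $F\in\mathcal W_\infty$.

The first component of $F$ is $\zeta_1-\alpha$, so all iterates from $x_1=(\alpha,0)$ onward lie on the line $\zeta_1=\alpha$. We have $d_1\sim P(\alpha,0)\sim\theta\alpha^2$. Also $S''(0)=\sigma$, and $S'''=O(\sigma^2)$ on $[-\frac12,\frac12]$. For $\zeta_2=O(\theta)$, it follows that

$$\partial_2^2P(\alpha,\zeta_2)=\frac{2\theta\alpha S''(v)}{1-\alpha}\sim2\Gamma_\infty.$$

Inequality (2.8) with $e=(0,1)$ finishes the proof. □

**Remark 2.7.** (a) For fixed $\alpha<1$ and $\theta\to0$, induction in (1.3) gives

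$$s_{n+1}-s_n=(1+O(\theta))^{2^n}B_n(\gamma_0\beta^2,\Gamma_1).$$

So (1.3) is optimal on $\mathcal W_1$ in the sense of (2.6) exactly when $\kappa_1=1$, that is, when $\alpha\le2(1-\alpha)^3$. This includes all $\alpha\le0.41$.

(b) The exponent of $\theta$ in (1.3) is $2^{n-1}$. On $\mathcal W_m$ the optimal exponent is $2^{n-1}+(1-1/m)(2^{n-1}-1)$, with a logarithmic factor if $m=\infty$. As $\theta\to0$ and $n\to\infty$, the number of guaranteed digits is therefore multiplied by $2-1/m$. For analytic operators it doubles.

(c) The logarithm is specific to real spaces. If (1.1) holds on a complex ball, Cauchy's estimate gives $\|G''(x)\|\le g_0'(R)/(R-r)$ for $\|x\|\le r$, which is of order $\gamma_0$ for fixed $r$ and $R$.

We close the section with a lower bound in which $\theta$ need not be small.

**Proposition 2.8.** *Let $\gamma_0\beta\le3-2\sqrt2$, and suppose that the smaller zero $\rho$ of $\beta-t+g_0(t)$ satisfies $\rho<1/\gamma$. Put*

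$$D=g'(\rho)-g'(\beta)-g_0'(\rho)+g_0'(\beta),\qquad c=g_0'(\beta)-D,$$

*and assume $c\ge0$. Then there is a scalar $F\in\mathcal W_1$ whose Newton iterates increase to a zero, with $x_0=0$, $x_1=\beta$,*

$$d_1\ge\frac1{1-c}\Big(g_0(\beta)-\frac{D^2}{4(\gamma+\gamma_0)}\Big),\tag{2.10}$$

*and, for $n\ge1$,*

$$d_{n+1}=\frac{\gamma\,d_n^2}{\big(1-c-g'(x_{n+1})+g'(\beta)\big)(1-\gamma x_{n+1})(1-\gamma x_n)^2}.\tag{2.11}$$

*Proof.* Take $b=\beta$, $G(t)=0$ for $t\le0$, and

$$G'(t)=\min\{g_0'(t),\ c+|g'(t)-g'(\beta)|\}\qquad(t\ge0).$$

For $t\ge0$ we have $0\le G'\le g_0'$, and $|G''|\le g''$ almost everywhere. Hence $F\in\mathcal W_1$.

The two entries of the minimum agree at $\rho$, and $g'-g_0'$ is nondecreasing. So $G'=c+g'-g'(\beta)$ on $[\beta,\rho]$. On this interval $F$ is increasing and concave, with $F(\beta)<0\le F(\rho)$. The iterates therefore increase to a zero in it, and (2.2) gives (2.11).

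On $[0,\beta]$, the inequalities $g''\ge2\gamma$ and $g_0''\ge2\gamma_0$ give

$$g_0'(t)-G'(t)\le\max\{0,\ D-2(\gamma+\gamma_0)(\beta-t)\}.$$

Integrating and using $d_1=G(\beta)/(1-c)$ proves (2.10). □

## 3. Numerical examples

**Example 3.1.** Take $\beta=0.1$, $\gamma=1.3$ and $\gamma_0=1.15$, the parameters of [2, Table 1]. In Proposition 2.8,

$$\rho\approx0.118798,\qquad D\approx0.012733,\qquad c\approx0.264040.$$

Inequality (2.10) gives $d_1>0.01763$. The coefficient of $d_n^2$ in (2.11) increases with $x_n$ and $x_{n+1}$. It exceeds $3.055$ for $n=1$, $3.247$ for $n=2$, and $3.25$ for $n\ge3$. This gives the last column below.

Table 1. The estimate of [2] and a lower bound for any estimate valid on $\mathcal W_1$.

| $n$ | $s_{n+1}-s_n$ | lower bound for the worst-case $d_n$ |
|---|---|---|
| 1 | $1.797\times10^{-2}$ | $1.763\times10^{-2}$ |
| 2 | $9.90\times10^{-4}$ | $9.49\times10^{-4}$ |
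| 3 | $3.20\times10^{-6}$ | $2.92\times10^{-6}$ |
| 4 | $3.34\times10^{-11}$ | $2.77\times10^{-11}$ |
| 9 | $5.27\times10^{-320}$ | $10^{-322}$ |

At $n=9$, the estimate of [2] gains more than 37 decimal digits over Wang's. Fewer than three further digits can be gained from the same hypotheses.

**Example 3.2.** Let $F\in\mathcal W_\infty$ with $\gamma=1$, $\beta=1/4$ and $\gamma_0=10^{-4}$. Choose $r=0.251$ and $R=0.8$ in Theorem 2.4. Then $d<6.26\times10^{-6}$ and $\Gamma<1.54\times10^{-3}$, so (2.1) holds. The corresponding coefficient in (1.3) is about $2.37$.

Table 2. Upper bounds for $d_n$ on the analytic class.

| $n$ | $s_{n+1}-s_n$ | Theorem 2.4 |
|---|---|---|
| 2 | $9.3\times10^{-11}$ | $6.1\times10^{-14}$ |
| 3 | $2.0\times10^{-20}$ | $5.7\times10^{-30}$ |
| 4 | $9.8\times10^{-40}$ | $4.9\times10^{-62}$ |

**Conclusions.** For fixed $\gamma\beta<1$ and $\gamma_0/\gamma\to0$, Theorem 2.6 gives matching upper and lower error bounds at every order of smoothness. The estimate of Argyros and Khattri is asymptotically optimal on $\mathcal W_1$ when $\gamma\beta\le2(1-\gamma\beta)^3$. For analytic operators, the same three numbers guarantee asymptotically twice as many digits at late iterates, and no more. We have not determined the exact worst-case error for a fixed ratio $\gamma_0/\gamma<1$, although Example 3.1 encloses it closely in one case.
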